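\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{CC}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}

\title{The H\"older threshold $2/3$ for projection methods for relaxed one-sided Lipschitz
algebraic inclusions in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iteration of Beyn and Rieger solves a relaxed one-sided Lipschitz inclusion $\bar y\in F(x)$
with negative constant from the projections of $\bar y$ to the compact convex images of $F$.
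Its analysis assumes that $F$ is Lipschitz. We determine how far this can be weakened to
$\alpha$-H\"older continuity if the number of projections needed to halve the defect is to be
independent of the dimension and polynomial in the condition number $\kappa$.
For $\alpha>2/3$, a damped form of the iteration needs $O(\kappa^{2/(3\alpha-2)})$ projections,
which is optimal up to logarithmic factors among all deterministic methods with the same information.
For $\alpha\le2/3$, every such method needs $2^{\Omega(\kappa^{1/4})}$ projections in high dimension.
The lower bounds extend to randomized methods that stay in a ball of any prescribed radius.
For single-valued mappings, there is no such threshold.
\end{abstract}

\section{Introduction and notation}

Equilibria and implicit discretizations of differential inclusions lead to algebraic inclusions
\begin{equation}\label{basic}
\bar y\in F(x).
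\end{equation}
This paper is about the cost of solving \eqref{basic} when $F$ has compact convex images and is
relaxed one-sided Lipschitz (ROSL, defined below) with a constant $l<0$. This notion is due to
Donchev, see \cite{DF}.

Beyn and Rieger \cite[Theorem 1]{BR} showed that upper semicontinuity of such a mapping is enough to
locate a solution in a ball of diameter $r_0/|l|$, where $r_0:=\dist(\bar y,F(x_0))$ is the defect of
an initial guess $x_0$. From this they derived the iteration
\begin{equation}\label{BR:iteration}
x_{k+1}=x_k-\tau\big(\bar y-\Proj(\bar y,F(x_k))\big).
\end{equation}
For $L$-Lipschitz $F$, they proved linear convergence if $\tau=1/(2|l|)$ and $L<2|l|$, and also if
$\tau=|l|/L^2$ and $L\le\sqrt2|l|$ \cite[Propositions 5 and 10]{BR}. Their Example 7 shows that the
first result is sharp for its step size, but it does not restrict other methods.
Rieger and Weth \cite{RW} extended this result to Hilbert spaces and perturbed iterates, again for
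$L<2|l|$. Later work includes formulas for the solution set \cite{EMR} and the CLS-completeness of a
projection-based fixed point problem for set-valued contractions in which the metric is part of the
input \cite{VX}.

The existence theory thus needs much less regularity than the algorithm. For single-valued mappings
the gap is harmless, because every H\"older exponent gives a polynomial complexity bound
(Remark \ref{single:valued}). We show that for multivalued mappings, exactly a part of the gap can be
closed. Let $r_0>0$ and $\alpha\in(0,1]$, and assume that
\[\dist_H(F(x),F(x'))\le H|x-x'|^\alpha\quad\text{whenever}\quad|x-x'|\le r_0/|l|.\]
Some restriction on $|x-x'|$ is necessary for $\alpha<1$, since $l<0$ forces linear growth.
The scale invariant condition number is
\[\kappa:=H|l|^{-\alpha}r_0^{\alpha-1},\]
which equals $L/|l|$ in the Lipschitz case. We consider all methods that, like \eqref{BR:iteration},
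learn about $F$ only by evaluating $\Proj(\bar y,F(x))$ at points $x$ of their choice. Let
$N(\alpha,\kappa)$ be the number of evaluations that the best deterministic method needs to halve
the defect, in the worst case over all mappings and all dimensions. For large $\kappa$, we prove
\begin{align*}
c_\alpha\Big(\frac{\kappa}{\log^4\kappa}\Big)^{\frac{2}{3\alpha-2}}
&\le N(\alpha,\kappa)\le C_\alpha\,\kappa^{\frac{2}{3\alpha-2}}&&\text{if }\tfrac23<\alpha\le1,\\
2^{\kappa^{1/4}/9-1}&\le N(\alpha,\kappa)&&\text{if }0<\alpha\le\tfrac23.
\end{align*}
Both lower bounds follow from Theorem \ref{main}, which also covers randomized methods that stay in a
prescribed ball. The upper bound is attained by \eqref{BR:iteration} with suitable step sizes
(Proposition \ref{method}), and Corollary \ref{complexity} combines the results. We know of no earlier
upper or lower bound specific to multivalued ROSL mappings with $\alpha<1$.

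The proof borrows two tools. One is to hide a chain of subspaces by an adversarial or random rotation,
a method of Nemirovski and Yudin \cite{NY} (see \cite{CDHS} for a recent account). The other is the
classical dyadic factorization of the triangular matrix of ones (compare \cite{KP}), which is recalled
in the Appendix. The new ingredient is a multiscale ROSL mapping whose projections uncover only one
subspace of the chain at a time, although the length of the chain is exponential in a power of its
$2/3$-H\"older constant.

\bigskip

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $B(x,R)$
for a closed ball, and $t_+:=\max\{t,0\}$. The nonempty compact convex subsets of $\R^d$ form the space
$\CC(\R^d)$ with Hausdorff distance $\dist_H$, and $\Proj(y,A)$ is the point of a nonempty closed convex
set $A$ nearest to $y$. A mapping $F:\R^d\to\CC(\R^d)$ is $l$-ROSL if for all $x,x'$ and $y\in F(x)$,
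some $y'\in F(x')$ satisfies $\langle y-y',x-x'\rangle\le l|x-x'|^2$.

Passing to $x\mapsto(F(x_0+r_0x/|l|)-\bar y)/r_0$ normalizes the problem. For $\kappa\ge1$, we therefore
let $\cF_d(\alpha,\kappa)$ be the class of all $(-1)$-ROSL mappings $F:\R^d\to\CC(\R^d)$ with
$\dist(0,F(0))\le1$ and
\[\dist_H(F(x),F(x'))\le\kappa|x-x'|^\alpha\quad\text{whenever}\quad|x-x'|\le1,\]
and we study the inclusion $0\in F(x)$. Put
\[v_F(x):=-\Proj(0,F(x)),\qquad\sigma_F(x,u):=\min_{y\in-F(x)}\langle y,u\rangle.\]
Then $|v_F(x)|$ is the defect at $x$. By definition, $F$ is $(-1)$-ROSL if and only if
\begin{equation}\label{ROSL:support}
\sigma_F(x+tu,u)\ge\sigma_F(x,u)+t\quad\text{for all }x\in\R^d,\ |u|=1,\ t\ge0.
\end{equation}
We also use the standard identity
\begin{equation}\label{Hausdorff:support}
\dist_H(F(x),F(x'))=\max_{|u|=1}|\sigma_F(x,u)-\sigma_F(x',u)|.
\end{equation}

A \emph{deterministic method} in $\R^d$ is a sequence of arbitrary rules that assign a point
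$x_k\in\R^d$ to the answers $v_F(x_0),\dots,v_F(x_{k-1})$, for $k\ge0$. The rules may depend on $\alpha$
and $\kappa$. In a \emph{randomized method}, they are measurable functions of the answers and a random
seed. Thus $N(\alpha,\kappa)$ is the least $N$ such that for every $d$, some deterministic method achieves
$\min_{k\le N}|v_F(x_k)|\le\frac12$ for all $F\in\cF_d(\alpha,\kappa)$. It is infinite if there is no such $N$.

\section{A lower bound for ROSL algebraic inclusions}

The main result gives the same number of unsuccessful evaluations for all exponents, at a condition
number that changes its growth at $\alpha=2/3$.

\begin{theorem}\label{main}
Let $\alpha\in(0,1]$, let $m\ge2$ be an integer, put $T:=2^m$, and let
\[\kappa\ge\kappa_m:=6400\,m^4\,T^{(3\alpha-2)_+/2}.\]
\begin{itemize}
\item[a)] If $d\ge(m+1)T+1$, then for every deterministic method in $\R^d$ there is some
$F\in\cF_d(\alpha,\kappa)$ with
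\begin{equation}\label{failure}
\dist(0,F(x_k))>\tfrac12\quad\text{for }k=0,\dots,T-1.
\end{equation}
\item[b)] Let $R>0$, and let $d$ be sufficiently large in terms of $m$ and $R$. Then for every randomized
method in $\R^d$ whose rules take values in $B(0,R)$, there is some $F\in\cF_d(\alpha,\kappa)$ for which
\eqref{failure} holds with probability at least $9/10$.
\end{itemize}
\end{theorem}

We first construct a mapping with unbounded polyhedral images. For $j\ge1$, put
\[K:=16m^2,\qquad\delta_j:=2^{-j},\qquad\theta_j:=\Big(\frac{\delta_j}{64K}\Big)^{1/2},\qquad
L_j:=4K2^{j/2}.\]
Proposition \ref{factorization} in the Appendix provides $a_1,\dots,a_T,b_1,\dots,b_T\in\R^T$ with
\begin{equation}\label{ab}
|a_q|=1,\quad\langle a_p,a_q\rangle\ge0,\quad|b_p|\le m+1,\quad
\langle b_p,a_q\rangle=\begin{cases}1,&q\ge p,\\0,&q<p.\end{cases}
\end{equation}
Let $X:=\R\times(\R^T)^m$, let $e$ be the unit vector of the first factor, and let $a_p^j,b_p^j\in X$
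be the copies of $a_p,b_p$ in the $j$-th factor $\R^T$, which we call \emph{level} $j$. The subspaces
\[V_k:=\spn\big(\{e\}\cup\{a_p^j:1\le j\le m,\ p\le k\}\big)\]
increase from $V_0=\R e$ to $V_T=X$. The linear functionals
$z_p^j(x):=\langle b_p^j,x\rangle/\theta_j$ satisfy
\begin{equation}\label{z}
|z_p^j(x)|\le L_j|x|,\qquad z_p^j=0\text{ on }V_k\text{ for }p\ge k+1.
\end{equation}

The index set $I$ of the polyhedra has two kinds of elements. A \emph{long index} is a sequence of integers
$\bp=(p_1,\dots,p_m)$ with $1\le p_1\le\dots\le p_m\le T$, and we set $p_0:=1$. For such an index, define
real functions on $X$ by
\[Y_\bp^m:=z_{p_m}^m,\qquad
Y_\bp^j:=\Proj\big(Y_\bp^{j+1},[z_{p_j}^j-\delta_j,z_{p_j}^j+\delta_j]\big)\quad(j=m-1,\dots,1),\]
and penalties by
\[\pi_\bp^m:=p_m\delta_m,\qquad
\pi_\bp^j:=\begin{cases}0,&p_j=p_{j-1},\\(\delta_j-|z_{p_j-1}^j|)_+,&p_j>p_{j-1}\end{cases}
\quad(1\le j<m).\]
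Its normal vector and right-hand side are
\[n_\bp:=e+\sum_{j=1}^m\theta_ja_{p_j}^j,\qquad f_\bp:=1+KY_\bp^1-\frac14\sum_{j=1}^m\pi_\bp^j.\]
A \emph{short index} is a number $p\in\{1,\dots,T\}$, and we set
\[Y_p^1:=2z_p^1,\qquad n_p:=e+2\theta_1a_p^1,\qquad f_p:=KY_p^1.\]
For all $i,i'\in I$, we have
\begin{equation}\label{normals}
\langle n_i,e\rangle=1,\qquad\langle n_i,n_{i'}\rangle\ge1,\qquad|n_i|^2\le2.
\end{equation}
In particular, the polyhedron
\[P(x):=\{y\in X:\langle n_i,y\rangle\ge f_i(x)\text{ for all }i\in I\}\]
contains all large multiples of $e$. Let $w(x):=\Proj(0,P(x))$. Since $e\in P(0)$, we have $|w(0)|\le1$.

The parts of this construction have the following purposes. The triangular structure in \eqref{ab} yields
the ROSL property. The penalties make constraints with large indices irrelevant for $w(x)$. To do so,
their size $\delta_j$ must dominate $\theta_j^2$, and the short indices take over where $|w(x)|$ is too
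large for this comparison. The nested projections limit the influence of the levels beyond $j$ to
$\delta_j$. Up to powers of $m$, level $j$ thus contributes oscillations of height $2^{-j}$ and slope
$2^{j/2}$, which is the scaling of a $2/3$-H\"older function.

\begin{lemma}\label{chain}
Let $\eta:=1/(24KT)$ and $\varepsilon:=\eta/L_m$. If $0\le k\le T-1$ and $x\in X$ satisfies
$\dist(x,V_k)\le\varepsilon$, then $w(x)\in V_{k+1}$ and $|w(x)|>\frac12$.
\end{lemma}

\begin{proof}
All functions are evaluated at $x$. By \eqref{z},
\begin{equation}\label{small}
|z_p^j|\le\eta\quad\text{for all }j\text{ and all }p\ge k+1.
\end{equation}
Call an index \emph{visible} if none of its entries exceeds $k+1$, and let $w$ be the point of least norm
that satisfies the constraints with visible indices. By the optimality conditions, $w=\sum_ic_in_i$ with
$c_i\ge0$, where the sum runs over the visible indices. Hence $w\in V_{k+1}$, and with
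$\lambda:=\sum_ic_i=\langle w,e\rangle$, we have
\begin{equation}\label{w}
|w|\le\sqrt2\lambda,\qquad0\le\langle w,a_p^j\rangle\le2\theta_j\lambda\quad\text{for all }j,p.
\end{equation}
It remains to show that $|w|>\frac12$ and $w\in P(x)$, because the latter implies $w=w(x)$.

Let $\nu\in\{1,\dots,m\}$ and $1=q_0\le q_1\le\dots\le q_{\nu-1}\le k+1$. We define the \emph{completion}
$\bq$ of this sequence as follows. For $j=\nu,\dots,m-1$, let $q_j$ be the least $q\ge q_{j-1}$ with
$|z_q^j|\le\delta_j$, and let $q_m:=k+1$. By \eqref{small}, this gives a visible long index. The minimality
of $q_j$ implies $\pi_\bq^j=0$ for $\nu\le j<m$. On these levels, the interval in the definition of
$Y_\bq^j$ contains $0$, so that $|Y_\bq^j|\le|Y_\bq^{j+1}|$. Therefore
\begin{equation}\label{completion}
|Y_\bq^\nu|\le\eta,\qquad\pi_\bq^j=0\quad(\nu\le j<m),\qquad\pi_\bq^m=(k+1)\delta_m\le1.
\end{equation}
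The case $\nu=1$ yields
\[\sqrt2|w|\ge\langle n_\bq,w\rangle\ge f_\bq\ge\tfrac34-K\eta\ge\tfrac34-\tfrac1{96}.\]
Thus $|w|>\frac12$ and $\lambda>\frac13$.

A short index $p>k+1$ satisfies $f_p\le2K\eta<\lambda\le\langle n_p,w\rangle$, so $w$ obeys all constraints
with short indices. Now let $\bp$ be a long index that is not visible.

\emph{Case 1: $\lambda\ge2K$.} By \eqref{w} and the constraint with short index $p_1$,
\[\langle n_\bp,w\rangle\ge\lambda+\theta_1\langle a_{p_1}^1,w\rangle
=\tfrac12\lambda+\tfrac12\langle n_{p_1},w\rangle\ge K+Kz_{p_1}^1.\]
Since $Y_\bp^1\le z_{p_1}^1+\frac12$ and $K\ge2$, the right-hand side is at least $f_\bp$.

\emph{Case 2: $\lambda<2K$.} Let $\nu$ be the first level with $p_\nu\ge k+2$, and let $\bq$ be the
completion of $p_0,\dots,p_{\nu-1}$. For $j<m$, the number $Y_\bp^j$ lies between $Y_\bp^{j+1}$ and
$z_{p_j}^j$. As $p_j\ge k+2$ for all $j\ge\nu$, estimate \eqref{small} gives $|Y_\bp^\nu|\le\eta$.
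On the levels below $\nu$, the same nonexpansive projections are applied for $\bp$ and $\bq$. Hence
\[|Y_\bp^1-Y_\bq^1|\le2\eta.\]
The penalties of $\bp$ and $\bq$ agree below level $\nu$, and $\pi_\bp^j\ge\pi_\bq^j$ on the other levels
by \eqref{completion}. Moreover,
\[\pi_\bp^\nu-\pi_\bq^\nu\ge\delta_\nu-\eta.\]
For $\nu=m$, this holds because $p_m\ge q_m+1$. For $\nu<m$, it follows from $p_\nu>p_{\nu-1}$,
$p_\nu-1\ge k+1$ and \eqref{small}. Since $3K\eta=\delta_m/8$, we obtain
\[f_\bq-f_\bp\ge\tfrac14(\delta_\nu-\eta)-2K\eta\ge\tfrac14\delta_\nu-3K\eta\ge\tfrac18\delta_\nu.\]
On the other hand, \eqref{w} gives
\[\langle n_\bq-n_\bp,w\rangle\le2\lambda\sum_{j=\nu}^m\theta_j^2\le4K\cdot\frac{2\delta_\nu}{64K}
=\tfrac18\delta_\nu.\]
As $\bq$ is visible, $\langle n_\bp,w\rangle\ge f_\bq-\frac18\delta_\nu\ge f_\bp$.
\end{proof}

To obtain compact images, we first modify the right-hand sides far from the origin. For $D>0$ and $i\in I$, put
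\[Y_i^0(x):=\Proj\big(Y_i^1(x),[\langle n_i,x\rangle-D,\langle n_i,x\rangle+D]\big),\]
and let $g_i$ be defined like $f_i$ with $Y_i^0$ in place of $Y_i^1$. Each $g_i$ is Lipschitz, and
$g_i-K\langle n_i,\cdot\rangle$ is bounded. On any given ball, $g_i=f_i$ for all $i$ if $D$ is large enough.

\begin{lemma}\label{properties}
Let $\psi(s):=\min\{s^{2/3},\sqrt Ts\}$. For every $D>0$, the following statements hold.
\begin{itemize}
\item[a)] If $i\in I$ and $|x-x'|\le1$, then $|g_i(x)-g_i(x')|\le12K^2\psi(|x-x'|)$.
\item[b)] If $u=\sum_{i\in I}c_in_i$ with $c_i\ge0$, then
\[\sum_{i\in I}c_i\big(g_i(x+tu)-g_i(x)\big)\ge2t|u|^2\quad\text{for all }x\in X,\ t\ge0.\]
\end{itemize}
\end{lemma}

\begin{proof}
Both parts use the formula
\begin{equation}\label{clamp}
\Proj(y,[z-\delta,z+\delta])=\min\{\max\{y,z-\delta\},z+\delta\}.
\end{equation}

a) Let $s:=|x-x'|\in(0,1]$, and write $\Delta\varphi:=|\varphi(x)-\varphi(x')|$. The expression
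\eqref{clamp} is $1$-Lipschitz in $(y,z)$ for the maximum norm, and $|n_i|\le L_1$. For a short index, this
gives $\Delta g_p\le2KL_1s\le12K^2\psi(s)$, because $s\le\psi(s)$.

For a long index, $\Delta Y_\bp^m\le L_ms$ and $\Delta Y_\bp^\nu\le L_\nu s+2\delta_\nu$ for $1\le\nu<m$.
As $L_j$ increases with $j$, each of these bounds is inherited by all lower levels. Thus
\[\Delta Y_\bp^0\le\mu:=\min\Big\{L_ms,\ \min_{\nu\ge1}(L_\nu s+2\delta_\nu)\Big\},\]
where the terms with $\nu\ge m$ do not affect the minimum. We also have
$\Delta\pi_\bp^j\le\min\{L_js,\delta_j\}\le\mu$ for every level $j$. Choose $\nu\ge1$ with
$\delta_\nu<s^{2/3}\le2\delta_\nu$. Then
\[L_\nu s+2\delta_\nu\le(4\sqrt2K+2)s^{2/3}\le6Ks^{2/3}.\]
Since $L_m=4K\sqrt T$, it follows that $\mu\le6K\psi(s)$, and hence
$\Delta g_\bp\le(K+m/4)\mu\le12K^2\psi(s)$.

b) Put $\zeta_i^0:=\langle n_i,\cdot\rangle$ for all indices, $\zeta_\bp^j:=z_{p_j}^j$ for long indices and
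$1\le j\le m$, and $\zeta_p^1:=2z_p^1$ for short indices. By \eqref{ab} and \eqref{normals},
\begin{equation}\label{pairs}
\zeta_i^j(n_{i'})\ge0,\qquad\zeta_i^j(n_{i'})+\zeta_{i'}^j(n_i)\ge1
\end{equation}
whenever the functionals involved are defined. For $j\ge1$, the second inequality holds because one of
the two entries on level $j$ is at least as large as the other.

By \eqref{clamp}, the function $t\mapsto Y_i^0(x+tu)$ is built by finitely many minima and maxima from the
affine functions $\zeta_i^j(x+tu)+\text{const}$. Fix $t$ outside a finite exceptional set. Then for each $i$,
its derivative equals $\zeta_i^{j(i)}(u)$ for some $j(i)\in\{0,\dots,m\}$. With $\lambda:=\sum_ic_i$ and
$\lambda_j:=\sum_{i:j(i)=j}c_i$, we deduce from \eqref{pairs} that
\[\frac{d}{dt}\sum_ic_iY_i^0(x+tu)=\sum_{i,i'}c_ic_{i'}\zeta_i^{j(i)}(n_{i'})
\ge\frac12\sum_{j=0}^m\lambda_j^2\ge\frac{\lambda^2}{2(m+1)}.\]
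Since $|z_p^j(u)|\le2\lambda$, each penalty is $2\lambda$-Lipschitz in $t$. For almost every $t$, we therefore have
\[\frac{d}{dt}\sum_ic_ig_i(x+tu)\ge\Big(\frac{K}{2(m+1)}-\frac m2\Big)\lambda^2\ge4\lambda^2\ge2|u|^2,\]
and integration proves the claim.
\end{proof}

\begin{lemma}\label{compact}
For every $R>0$ and every linear isometric embedding $U:X\to\R^d$, there is some
$F_U\in\cF_d(\alpha,\kappa_m)$ with
\[v_{F_U}(x)=Uw(U^\top x)\quad\text{for all }x\in B(0,R).\]
\end{lemma}

\begin{proof}
Identify $X$ with $U(X)$, and extend $f_i$, $g_i$ and $w$ to $\R^d$ by composition with the orthogonal
projection to $X$. Lemma \ref{properties} remains valid, and $w(x)$ is the point of least norm in
\[\tilde P(x):=\{y\in\R^d:\langle n_i,y\rangle\ge f_i(x)\text{ for all }i\in I\}.\]
Choose $D$ such that $g_i=f_i$ on $B(0,R)$. Let $\Lambda$ be a common Lipschitz constant of the $g_i$, and
let $A$ be a common bound for the moduli of the functions $h_i:=g_i-K\langle n_i,\cdot\rangle$. Let $C$ be
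the convex cone generated by the $n_i$. For a number $M\ge2KR+A$ to be fixed below, define
\begin{align*}
Q(x)&:=\{y\in B(0,M):\langle n_i,y\rangle\ge h_i(x)\text{ for all }i\in I\},\\
W&:=Ae+\{y\in B(0,2M^2):\langle n_i,y\rangle\ge0\text{ for all }i\in I\},\\
F(x)&:=-Kx-\co(Q(x)\cup W).
\end{align*}
Both $Q(x)$ and $W$ are compact and contain $Ae$, so $F(x)\in\CC(\R^d)$.

Let $|x|\le R$. Then $Kx+Ae\in-F(x)\subset\tilde P(x)$, so that $|w(x)|\le KR+A$ and $w(x)-Kx\in Q(x)$.
Hence $w(x)\in-F(x)$, which proves $v_F(x)=w(x)$. In particular, $\dist(0,F(0))\le1$.

Now fix a unit vector $u$. Call $\varphi:\R^d\to\R$ \emph{admissible} if
\[\varphi(x+tu)\ge\varphi(x)+t,\qquad|\varphi(x)-\varphi(x')|\le25K^2\psi(|x-x'|)\]
for all $x,x'\in\R^d$ with $|x-x'|\le1$ and all $t\ge0$. Minima and finite-valued suprema of admissible
functions are admissible. We claim that $\sigma_F(\cdot,u)$ is admissible. It is the minimum of the two functions
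\begin{align*}
\sigma_W(x)&:=K\langle x,u\rangle+\min_{y\in W}\langle y,u\rangle
=K\langle x,u\rangle+A\langle e,u\rangle-2M^2\dist(u,C),\\
\sigma_Q(x)&:=K\langle x,u\rangle+\min_{y\in Q(x)}\langle y,u\rangle,
\end{align*}
and $\sigma_W$ is admissible because $K\ge1$.

\emph{Case 1: $\dist(u,C)\ge1/M$.} Then $\sigma_W(x)\le K\langle x,u\rangle-M\le\sigma_Q(x)$ for all $x$,
so that $\sigma_F(\cdot,u)=\sigma_W$.

\emph{Case 2: $\dist(u,C)<1/M$.} For $c\in[0,\infty)^I$, write $u_c:=\sum_ic_in_i$. The minimax theorem on
the compact ball $B(0,M)$ gives
\begin{equation}\label{dual}
\min_{y\in Q(x)}\langle y,u\rangle=\sup_{c\ge0}\Big[\sum_ic_ih_i(x)-M|u-u_c|\Big].
\end{equation}
Note that $\sum_ic_i=\langle u_c,e\rangle\le|u_c|$. If $u_c=\Proj(u,C)$, then $|u_c|\le1$, and the bracket is
at least $-A-1$. For arbitrary $c$, the bracket is at most $A-(M-A)|u-u_c|$. Independently of $x$, the
supremum in \eqref{dual} can thus be restricted to those $c$ with
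\[|u-u_c|\le\rho:=\frac{2A+1}{M-A}.\]
This means that $\sigma_Q$ is the supremum over these $c$ of
\[\varphi_c(x):=\sum_ic_ig_i(x)+K\langle x,u-u_c\rangle-M|u-u_c|.\]
Fix $M$, independently of $u$, so large that $\rho\le1$ and
\[2(1-\rho)^2-2\Lambda\rho-K\rho\ge1.\]
Then $\sum_ic_i\le2$. Comparing $x+tu$ with $x+tu_c$ and using Lemma \ref{properties} b), we find
\[\varphi_c(x+tu)-\varphi_c(x)\ge2t|u_c|^2-2\Lambda\rho t-K\rho t\ge t.\]
For $s=|x-x'|\le1$, Lemma \ref{properties} a) gives
\[|\varphi_c(x)-\varphi_c(x')|\le24K^2\psi(s)+Ks\le25K^2\psi(s).\]
So $\sigma_Q$ is admissible, and the claim follows.

By \eqref{ROSL:support} and \eqref{Hausdorff:support}, the mapping $F$ is $(-1)$-ROSL and satisfies
$\dist_H(F(x),F(x'))\le6400m^4\psi(s)$ for $s=|x-x'|\le1$. If $\alpha\le2/3$, then $\psi(s)\le s^\alpha$. Otherwise,
\[\psi(s)\le(s^{2/3})^{3-3\alpha}(\sqrt Ts)^{3\alpha-2}=T^{(3\alpha-2)/2}s^\alpha.\]
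Hence $F_U:=F$ belongs to $\cF_d(\alpha,\kappa_m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
a) We construct an isometric embedding $U$ on $V_0,V_1,\dots,V_T$ in turn while the method runs. Let $Ue$
be any unit vector. Suppose that $k\le T-1$, that $U$ is defined on $V_k$, and that the method has produced
$x_0,\dots,x_k$. Extend $U$ to $V_{k+1}$ by mapping $V_{k+1}\cap V_k^\perp$ isometrically into the
orthogonal complement of $U(V_k)+\spn\{x_0,\dots,x_k\}$. This is possible because $d\ge\dim X+T$. Let
$\tilde x_k\in V_k$ be given by $U\tilde x_k=\Proj(x_k,U(V_k))$. By Lemma \ref{chain}, the vector
$Uw(\tilde x_k)$ is already defined and has norm greater than $\frac12$. Give it to the method as the answer at $x_k$.

At the end, each $x_k$ is orthogonal to $U(V_k^\perp)$, so that $U^\top x_k=\tilde x_k$. Apply Lemma
\ref{compact} with $R>\max_{k<T}|x_k|$. All answers given above are the true values $v_{F_U}(x_k)$. Hence
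the method produces the same points for $F_U$, and \eqref{failure} holds.

b) Let $U$ be uniformly distributed on the isometric embeddings $X\to\R^d$, and let $F_U$ be as in Lemma
\ref{compact}. By Fubini's theorem, it is enough to show that for each fixed seed, \eqref{failure} holds for
$F_U$ with probability at least $9/10$.

Consider an auxiliary run $x_0,\dots,x_{T-1}$ in which the answer at $x_k$ is
\[U\Proj\big(w(U^\top x_k),V_{k+1}\big).\]
Put $E_k:=U(V_k)+\spn\{x_0,\dots,x_{k-1}\}$. Let $\xi_k$ be the normalized component of $x_k$ orthogonal to
$E_k$, with $\xi_k:=0$ if $x_k\in E_k$. The nonzero $\xi_k$ are orthonormal.

The points $x_0,\dots,x_k$ are determined by the data $U|_{V_k}$ and $U^\top x_0,\dots,U^\top x_{k-1}$.
These data arise from successive applications of $U$ or $U^\top$ to vectors determined by earlier data.
Conditionally on them, $U$ is therefore uniform among the embeddings consistent with them. In particular,
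its conditional law is invariant under all orthogonal maps of $\R^d$ that fix $E_k$ pointwise. The
conditional mean of $|U^\top\xi|^2$ is thus the same for all unit vectors $\xi\in E_k^\perp$. Summing over an
orthonormal basis of $E_k^\perp$ yields
\[\mathbb E|U^\top\xi_k|^2\le\frac{\dim X}{d-\dim X-T}.\]
Let $\gamma:=\min\{\frac12,\frac{\varepsilon}{2R}\}$ with $\varepsilon$ from Lemma \ref{chain}, and let
$d\ge\dim X+T+10\gamma^{-2}T\dim X$. By Markov's inequality, the event
\[\sum_{k<T}|U^\top\xi_k|^2\le\gamma^2\]
has probability at least $9/10$. Assume that it occurs.

By induction, $x_k=Uy+\xi$ with $y\in V_k$ and $\xi\in\spn\{\xi_0,\dots,\xi_k\}$. The Cauchy--Schwarz
inequality gives $|U^\top\xi|\le\gamma|\xi|$, so that
\[R\ge|x_k-UU^\top x_k|=|\xi-UU^\top\xi|\ge\tfrac12|\xi|.\]
Therefore $\dist(U^\top x_k,V_k)\le|U^\top\xi|\le2\gamma R\le\varepsilon$. By Lemma \ref{chain}, every
auxiliary answer equals $v_{F_U}(x_k)$ and has norm greater than $\frac12$. The auxiliary run is then the
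true run, and \eqref{failure} follows.
\end{proof}

\begin{remark}
Like the estimates in \cite{BR}, the class $\cF_d(\alpha,\kappa)$ places no bound on the diameter of the
images, and the mappings $F_U$ use this freedom. Their dimension grows with $T$. Theorem \ref{main} gives
no asymptotic lower bound in a fixed dimension, and it does not apply to methods that receive further
information, such as the whole set $F(x)$.
\end{remark}

\section{A nearly optimal solver for exponents above $2/3$}

For $\alpha>2/3$, the iteration \eqref{BR:iteration} reaches the limit set by Theorem \ref{main} up to a
logarithmic factor, once its step size is adapted to the current defect. No smallness of $\kappa$ is needed.

\begin{proposition}\label{method}
Let $\alpha\in(\frac23,1]$, $\kappa\ge1$ and $F\in\cF_d(\alpha,\kappa)$. Put
\[\tau:=(2\kappa)^{-\frac{2}{3\alpha-2}},\qquad\beta:=\frac{2-2\alpha}{3\alpha-2}.\]
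Then the sequence given by $x_0:=0$ and
\[x_{k+1}:=x_k-\tau r_k^\beta v_F(x_k),\qquad r_k:=|v_F(x_k)|,\]
converges to a solution $\bar x$ of $0\in F(x)$, and
\begin{equation}\label{decrease}
r_{k+1}\le r_k-\tfrac12\tau r_k^{1+\beta},\qquad|x_k-\bar x|\le2r_k
\end{equation}
for all $k\ge0$. In particular, $r_k\le\frac12$ for $k\ge(8\kappa^2)^{1/(3\alpha-2)}$.
\end{proposition}

\begin{proof}
Assume inductively that $r:=r_k\le1$. The step has length $t:=\tau r^{1+\beta}\le r/4$, and we must show
$r_{k+1}\le r-t/2$. This is clear if $r=0$ or $r_{k+1}=0$. Otherwise, put
\[u:=v_F(x_k)/r,\qquad u':=v_F(x_{k+1})/r_{k+1},\qquad\vartheta:=|u-u'|.\]
The projection property gives $r_{k+1}=\sigma_F(x_{k+1},u')$. The point $x_{k+1}+tu'$ has distance
$t\vartheta\le1$ from $x_k$. By \eqref{ROSL:support} and \eqref{Hausdorff:support},
\begin{align*}
r_{k+1}&\le\sigma_F(x_{k+1}+tu',u')-t\le\sigma_F(x_k,u')+\kappa(t\vartheta)^\alpha-t\\
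&\le\langle v_F(x_k),u'\rangle+\kappa(t\vartheta)^\alpha-t
=r-\tfrac12r\vartheta^2+\kappa(t\vartheta)^\alpha-t.
\end{align*}
The definition of $t$ means that $2\kappa t^{(3\alpha-2)/2}=r^{\alpha/2}$. Hence
\[\kappa(t\vartheta)^\alpha=\tfrac12t^{1-\alpha/2}(r\vartheta^2)^{\alpha/2}\le\tfrac12(t+r\vartheta^2),\]
which proves the first estimate in \eqref{decrease}.

It follows that $r_k\to0$ and $|x_{k+1}-x_k|\le2(r_k-r_{k+1})$. So the iterates converge to some $\bar x$
with $|x_k-\bar x|\le2r_k$, and $0\in F(\bar x)$ by continuity. As long as $r_k>\frac12$, each step lowers
the defect by at least
\[\tfrac12\tau2^{-\alpha/(3\alpha-2)}\ge\tfrac12(8\kappa^2)^{-1/(3\alpha-2)}.\]
This gives the last statement.
\end{proof}

\begin{corollary}\label{complexity}
If $\alpha\in(\frac23,1]$, then there is some $c_\alpha>0$ such that
\[c_\alpha\Big(\frac{\kappa}{\log^4\kappa}\Big)^{\frac{2}{3\alpha-2}}\le N(\alpha,\kappa)
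\le\Big\lceil(8\kappa^2)^{\frac{1}{3\alpha-2}}\Big\rceil\]
for all sufficiently large $\kappa$. If $\alpha\in(0,\frac23]$ and $\kappa\ge18^4$, then
\[N(\alpha,\kappa)\ge2^{\kappa^{1/4}/9-1}.\]
Thus $N(\alpha,\cdot)$ is bounded by a polynomial if and only if $\alpha>\frac23$.
\end{corollary}

\begin{proof}
The upper bound is Proposition \ref{method}. Theorem \ref{main} a) gives $N(\alpha,\kappa)\ge2^m$ whenever
$m\ge2$ and $\kappa_m\le\kappa$. For $\alpha\le\frac23$, take $m=\lfloor\kappa^{1/4}/9\rfloor$ and use
$6400\le9^4$. For $\alpha>\frac23$ and $\kappa\ge\kappa_2$, take the largest $m$ with $\kappa_m\le\kappa$. Then
\[m\le\frac{2\log_2\kappa}{3\alpha-2}\quad\text{and}\quad\kappa<6400(m+1)^4\,2^{(m+1)(3\alpha-2)/2},\]
and solving the second inequality for $2^m$ gives the claim.
\end{proof}

We do not know whether the logarithmic factor can be removed, or whether the power $\kappa^{1/4}$ is optimal.
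The following standard argument shows that the threshold is caused by the multivalued images.

\begin{remark}\label{single:valued}
Let $\alpha\in(0,1]$ be arbitrary, and let $F\in\cF_d(\alpha,\kappa)$ be single-valued. By
\cite[Theorem 1]{BR}, it has a zero $\bar x$ with $|\bar x|\le1$. On $B(\bar x,1)$, we have
\[\langle v_F(x),x-\bar x\rangle\ge|x-\bar x|^2,\qquad|v_F(x)|\le\kappa|x-\bar x|^\alpha\le\kappa.\]
Put $\rho:=(2\kappa)^{-1/\alpha}$, and run \eqref{BR:iteration} from $x_0=0$ with $\tau:=\rho^2/\kappa^2$.
As long as the defect exceeds $\frac12$, we have $|x_k-\bar x|>\rho$ and hence
\[|x_{k+1}-\bar x|^2\le(1-2\tau)|x_k-\bar x|^2+\tau^2\kappa^2\le(1-\tau)|x_k-\bar x|^2.\]
A defect of at most $\frac12$ is therefore reached within $O(\kappa^{2+2/\alpha}\log(2\kappa))$ steps, with a
constant depending only on $\alpha$.
\end{remark}

\section*{Appendix}

The next statement is the dyadic decomposition behind the Rademacher--Menshov inequality and the logarithmic
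bound for triangular truncation (compare \cite{KP}). We include its short proof.

\begin{proposition}\label{factorization}
For $T=2^m$, there are a basis $a_1,\dots,a_T$ of $\R^T$ and vectors $b_1,\dots,b_T\in\R^T$ that satisfy \eqref{ab}.
\end{proposition}

\begin{proof}
Take orthonormal vectors $e_J$ indexed by the dyadic blocks
\[J=\{(k-1)2^j+1,\dots,k2^j\},\qquad0\le j\le m,\quad1\le k\le2^{m-j}.\]
Every $q\in\{1,\dots,T\}$ lies in exactly $m+1$ blocks. The binary expansion of $T-p+1$ gives a partition
$\mathcal D_p$ of $\{p,\dots,T\}$ into at most $m+1$ blocks. Hence
\[a_q:=\frac{1}{\sqrt{m+1}}\sum_{J\ni q}e_J,\qquad b_p:=\sqrt{m+1}\sum_{J\in\mathcal D_p}e_J\]
satisfy \eqref{ab}. The matrix $(\langle b_p,a_q\rangle)_{p,q}$ is invertible, so the $a_q$ are linearly
independent. Identify their span with $\R^T$, and replace each $b_p$ by its orthogonal projection to this
span. This preserves \eqref{ab}.
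\end{proof}

\end{document}
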